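\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Trapezoidal Proof of the Local Error Bounds\\ for Input-Affine Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reachable set of an input-affine differential inclusion can be enclosed by replacing its bounded measurable inputs with finitely parameterized ones and adding a bound on the resulting error. For $C^2$ vector fields and inputs with the same first two moments, \v{Z}ivanovi\'c Gonzalez, Collins, Geretti, Bresolin and Villa gave an explicit second-order bound on the error in one step. They also showed that the error is of third order if the second iterated integrals agree. We give a short proof of both results, with constants no larger than theirs. A single integration by parts shows that the two solutions satisfy the same implicit trapezoidal scheme up to a residual, and two elementary estimates cover all terms of the residual. The proof yields the stated leading coefficient, whereas the estimates in the original preprint yield twice that value. For $m$ inputs, we also meet the third-order conditions with an explicit family having $m(m+3)/2$ parameters, the least possible number for a locally Lipschitz parameterization.

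\medskip
\noindent\textbf{Keywords} Differential Inclusions $\cdot$ Rigorous Numerics $\cdot$ Trapezoidal Rule
\end{abstract}

\section{Introduction}

This paper gives a short proof of the error bounds behind the reachability method of \v{Z}ivanovi\'c Gonzalez, Collins, Geretti, Bresolin and Villa~\cite{source}. The method applies to systems
\begin{equation}\label{sys}
 \dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad |v_i(t)|\le V_i,
\end{equation}
in which the measurable functions $v_i$ stand for unknown disturbances. A safety property must hold for all disturbances, and these form an infinite-dimensional set. On each time step of length $h$, one therefore passes to an auxiliary system
\begin{equation}\label{aux}
 \dot y(t)=f(y(t))+\sum_{i=1}^m g_i(y(t))\,w_i(t),\qquad |w_i(t)|\le rV_i,
\end{equation}
whose inputs range over a finite-dimensional family. Its reachable set is computed and then enlarged by a bound on $\|x(h)-y(h)\|$. Since this bound enters the computation, its constants matter as much as its order.

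The main result of~\cite{source}, Theorem~8 there, is an explicit bound of the form $O(h^2)+O(h^3)$. It holds for $C^2$ vector fields when $v_i$ and $w_i$ have the same first two moments. The error drops to $O(h^3)$ for additive noise, for a single input, and when the second iterated integrals also agree (Corollaries~1 and~2 and Theorem~9 there). We prove all of these bounds under their original hypotheses.

\subsection{Approach Used}

We regard $f$ as one more input field, driven by the constant input $1$, and integrate by parts against the \emph{centered} primitive of each input. This is the primitive that takes opposite values at the two ends of the step. The boundary terms then form one step of the implicit trapezoidal rule, with the same weights for $x$ and for $y$.

After subtraction, one integral remains for each pair of inputs, and all these integrals have the same form. Each is $O(h^2)$ by the triangle inequality. If its scalar kernel has mean zero, we may subtract a constant from the other factor, and the integral is $O(h^3)$. The moment conditions say which kernels have mean zero, so every error formula is a sum of these two estimates.

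\subsection{Related Works}

The closest work is~\cite{source}, which develops the earlier preprint~\cite{early} and has a journal version~\cite{journal}. All numbering and comparisons here refer to the arXiv text of~\cite{source}. Its proof treats the drift and the inputs differently, integrates by parts repeatedly, and ends with twelve terms that are estimated one at a time. One of them, (19g), is bounded by $\frac12h^2(1+r^2)K'L'$, in the notation of Section~\ref{step}, while the theorem has $\frac14h^2(1+r^2)K'L'$. Centering all the primitives removes the further integrations by parts and supplies this factor of two. We retain several ingredients of~\cite{source}: the weight $t-h/2$ for the drift, the preliminary estimate of $x-y$ by the logarithmic norm, and the symmetry that reduces the number of moment conditions.

The order $O(h^3)$ alone also follows from a truncated Chen--Fliess expansion~\cite{fliess}; see Gr\"une and Kloeden~\cite{gk} for numerical schemes and~\cite{blm} for remainder estimates. Bounding the two remainders separately does not give the formulas of~\cite{source}, because it leaves a drift term that persists as the $V_i$ tend to zero. Higher-order discretizations of control systems were also studied by Veliov~\cite{veliov} and, for two noncommuting input fields, by Krastanov and Veliov~\cite{kv}.

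The integral form of the trapezoidal remainder is classical; see~\cite{dragomir} for Stieltjes integrals. Its relation to L\'evy areas is used in stochastic and rough path analysis~\cite{hln,lst}. Our contribution is to apply it to both solutions at once and to read off the explicit bounds. The construction in Section~\ref{par} adapts the idea of steering with pairs of oscillating inputs~\cite{ms}. For orthogonal polynomials in connection with L\'evy areas, see~\cite{flo}.

Section~\ref{prelim} contains two elementary lemmas. Section~\ref{error} derives the error identity, proves the error formulas and counts the parameters. Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Vectors carry the supremum norm. Matrices and second derivatives carry the induced norms of linear and bilinear maps. The logarithmic norm of a square matrix $Q$ is
\[
 \lambda(Q)=\lim_{s\to0^+}\frac{\|I+sQ\|-1}{s}
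 =\max_k\Bigl\{q_{kk}+\sum_{l\ne k}|q_{kl}|\Bigr\},
\]
a convex function of $Q$. We put $\varphi(s)=(e^s-1)/s$, with $\varphi(0)=1$. The first lemma is the standard logarithmic norm estimate, see~\cite{hnw}, and we include its proof.

\begin{lemma}\label{log}
Let $z:[0,h]\to\mathbb R^n$ be Lipschitz with $z(0)=0$. Suppose that, almost everywhere, $\dot z=Q(t)z+d(t)$ with $\lambda(Q(t))\le\Lambda$ and $\|d(t)\|\le C$. Then $\|z(t)\|\le Ch\,\varphi(\Lambda h)$ on $[0,h]$.
\end{lemma}

\begin{proof}
For almost every $t$ we have $z(t+s)=(I+sQ(t))z(t)+s\,d(t)+o(s)$, and hence $\frac{d}{dt}\|z\|\le\Lambda\|z\|+C$. Multiplying by $e^{-\Lambda t}$ and integrating gives $\|z(t)\|\le C\int_0^te^{\Lambda s}\,ds\le Ch\,\varphi(\Lambda h)$.
\end{proof}

For integrable real functions $p,q$ on $[0,h]$, define
\[
 \hat q(t)=\int_0^tq(s)\,ds,\qquad
 \tilde q(t)=\hat q(t)-\tfrac12\hat q(h),\qquad
 \omega(p,q)=\int_0^h\tilde p(t)\,q(t)\,dt .
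\]
The centered primitive $\tilde q$ satisfies $\tilde q(h)=-\tilde q(0)=\frac12\hat q(h)$. Thus $\omega(p,q)+\omega(q,p)=[\tilde p\tilde q]_0^h=0$, that is, the bilinear form $\omega$ is antisymmetric. The centered primitive of the constant $1$ is $t-h/2$.

\begin{lemma}\label{cent}
If $|q|\le C$ on $[0,h]$, then $|\tilde q|\le Ch/2$ and $\int_0^h|\tilde q|\,dt\le Ch^2/4$.
\end{lemma}

\begin{proof}
The first bound follows from $2\tilde q(t)=\int_0^tq-\int_t^hq$. For $0\le t\le h/2$, both
\[
 \tilde q(t+h/2)-\tilde q(t)=\int_t^{t+h/2}q
 \qquad\text{and}\qquad
 \tilde q(t+h/2)+\tilde q(t)=\int_0^tq-\int_{t+h/2}^hq
\]
have absolute value at most $Ch/2$. Hence $|\tilde q(t)|+|\tilde q(t+h/2)|\le Ch/2$. Integrate this over $[0,h/2]$.
\end{proof}

\section{The Analytical Error}\label{error}

\subsection{Single-step approximation}\label{step}

After a shift of time, the step is $[0,h]$. The following standing assumptions are those of~\cite{source}. The inputs are measurable, with $|v_i|\le V_i$ and $|w_i|\le rV_i$, where $V_i>0$ and $r\ge0$. The functions $x$ and $y$ are absolutely continuous solutions of~\eqref{sys} and~\eqref{aux} with $x(0)=y(0)$. Both stay in a convex set $B\subset\mathbb R^n$, for instance a bounding box. The fields $f,g_i$ are $C^2$, and on $B$ they satisfy
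\begin{equation}\label{bounds}
\begin{gathered}
 \|f\|\le K,\qquad \|Df\|\le L,\qquad \|D^2f\|\le H,\qquad \lambda(Df)\le\Lambda,\\
 \|g_i\|\le K_i,\qquad \|Dg_i\|\le L_i,\qquad \|D^2g_i\|\le H_i .
\end{gathered}
\end{equation}
We abbreviate
\begin{gather*}
 K'=\sum_{i=1}^mV_iK_i,\qquad L'=\sum_{i=1}^mV_iL_i,\qquad H'=\sum_{i=1}^mV_iH_i,\\
 \kappa=1-\frac h2\bigl(L+\min\{1,r\}L'\bigr),\qquad
 \delta=(1+r)K'h\,\varphi(\Lambda h).
\end{gather*}
Orders in $h$ refer to $h\to0$ with $r$, the $V_i$ and the constants in~\eqref{bounds} fixed. Then $\kappa\to1$ and $\delta=O(h)$.

The inputs are related by the moment conditions
\begin{equation}\label{mom}
 \int_0^h(v_i-w_i)\,dt=0,\qquad
 \int_0^h(t-h/2)(v_i-w_i)\,dt=0\qquad(1\le i\le m).
\end{equation}
For third order we shall also use
\begin{equation}\label{area}
 \int_0^h(\hat v_iv_j-\hat w_iw_j)\,dt=0\qquad(1\le i,j\le m).
\end{equation}

\subsection{Error derivation}\label{deriv}

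Assume~\eqref{mom}. We first record that
\begin{equation}\label{apriori}
 \|\dot x\|\le K+K',\qquad \|x-y\|\le\delta .
\end{equation}
The first bound is immediate. The second is Lemma~\ref{log} with $z=x-y$, $Q=\int_0^1Df(y+\theta z)\,d\theta$ and $d=\sum_{i=1}^m(g_i(x)v_i-g_i(y)w_i)$. Here $\lambda(Q)\le\Lambda$ by convexity, and $\|d\|\le(1+r)K'$.

Put $W_i=rV_i$ for $i\ge1$, and give the drift the index $0$:
\[
 g_0=f,\qquad v_0=w_0=V_0=W_0=1,\qquad (K_0,L_0,H_0)=(K,L,H).
\]
For $0\le i,j\le m$, let $c_i=\hat v_i(h)=\hat w_i(h)$ and $G_{ij}=Dg_i\,g_j$. On $B$, the field $G_{ij}$ is bounded by $L_iK_j$ and has Lipschitz constant $M_{ij}=H_iK_j+L_iL_j$.

We have $x(h)-x(0)=\sum_{i=0}^m\int_0^hg_i(x)v_i\,dt$ and $\frac d{dt}g_i(x)=\sum_{j=0}^mG_{ij}(x)v_j$. Integration by parts against $\tilde v_i$ therefore gives the trapezoidal rule with its remainder,
\begin{equation}\label{trap}
 x(h)-x(0)=\sum_{i=0}^mc_i\,\frac{g_i(x(0))+g_i(x(h))}{2}
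 -\sum_{i,j=0}^m\int_0^hG_{ij}(x)\,\tilde v_iv_j\,dt .
\end{equation}
The same identity holds for $y$ and $w$, with the same $c_i$. We subtract the two and use $x(0)=y(0)$. Since $\frac12\sum_{i=0}^m|c_i|L_i\le1-\kappa$, we obtain
\begin{equation}\label{master}
 \kappa\,\|x(h)-y(h)\|\le\sum_{i,j=0}^m\|T_{ij}\|,\qquad
 T_{ij}=\int_0^h\bigl(G_{ij}(x)\,\tilde v_iv_j-G_{ij}(y)\,\tilde w_iw_j\bigr)\,dt .
\end{equation}

We estimate $T_{ij}$ in two ways. For every pair, Lemma~\ref{cent} gives
\begin{equation}\label{crude}
 \|T_{ij}\|\le\frac{h^2}{4}\,L_iK_j\,(V_iV_j+W_iW_j).
\end{equation}
Call the pair $(i,j)$ \emph{matched} if $\omega(v_i,v_j)=\omega(w_i,w_j)$, that is, if the kernel $k_{ij}=\tilde v_iv_j-\tilde w_iw_j$ has integral zero. For such a pair,
\[
 T_{ij}=\int_0^h\bigl(G_{ij}(x)-G_{ij}(y)\bigr)\,\tilde w_iw_j\,dt
 +\int_0^h\bigl(G_{ij}(x(t))-G_{ij}(x(h/2))\bigr)\,k_{ij}\,dt .
\]
By~\eqref{apriori}, the two differences of $G_{ij}$ have norms at most $M_{ij}\delta$ and $M_{ij}(K+K')|t-h/2|$. Lemma~\ref{cent} now gives
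\begin{equation}\label{fine}
 \|T_{ij}\|\le\frac{h^2}{4}\,M_{ij}\Bigl(W_iW_j\,\delta+(K+K')\|k_{ij}\|_\infty\Bigr),
 \qquad \|k_{ij}\|_\infty\le\frac h2(V_iV_j+W_iW_j).
\end{equation}
Note also that $k_{00}=0$.

\subsection{Error Formulas}

It remains to add these estimates. Grouping the pairs by their number of nonzero indices produces three constants:
\begin{align*}
 M_0&=M_{00}=HK+L^2,\\
 M_1&=\sum_{i=1}^mV_i(M_{0i}+M_{i0})=HK'+H'K+2LL',\\
 M_2&=\sum_{i,j=1}^mV_iV_jM_{ij}=H'K'+(L')^2 .
\end{align*}
The formulas of~\cite{source} contain instead the expressions
\begin{align*}
 N_1&=(2rH'+H)(K+rK')+L^2+(3rL+2r^2L')L',\\
 N_2&=3(HK'+LL')+4(H'K+LL').
\end{align*}
Expanding the products shows that
\begin{equation}\label{compare}
 N_1=M_0+rM_1+2r^2M_2+r(H'K+LL'),\qquad N_2=3M_1+(H'K+LL').
\end{equation}

\subsubsection{Local error $O(h^2)+O(h^3)$}

\begin{theorem}\label{main}
If
\begin{itemize}
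 \item the standing assumptions of Section~\ref{step} hold, and
 \item the inputs satisfy~\eqref{mom},
\end{itemize}
then the local error is $O(h^2)$, and
\begin{equation}\label{mainbound}
 \kappa\,\|x(h)-y(h)\|\le\frac{h^2}{4}(1+r^2)K'L'
 +\frac{h^2}{4}\,\delta\,(M_0+rM_1)+\frac{h^3}{8}(1+r)(K+K')M_1 .
\end{equation}
In particular, the bound of~\cite[Theorem~8]{source} holds:
\begin{equation}\label{original}
\begin{aligned}
 \Bigl(1-\frac{hL}{2}-hrL'\Bigr)\|x(h)-y(h)\|\le{}&\frac{h^2}{4}(1+r^2)K'L'
 +\frac{h^3}{4}(1+r)K'N_1\,\varphi(\Lambda h)\\
 &+\frac{h^3}{24}(1+r)(K+K')N_2 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The second condition in~\eqref{mom} says that $(0,i)$ is matched. By antisymmetry, so are $(i,0)$ and $(0,0)$. Hence~\eqref{fine} gives
\[
 \|T_{00}\|\le\frac{h^2}{4}M_0\,\delta,\qquad
 \sum_{i=1}^m\bigl(\|T_{0i}\|+\|T_{i0}\|\bigr)
 \le\frac{h^2}{4}M_1\Bigl(r\delta+\frac h2(1+r)(K+K')\Bigr).
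\]
By~\eqref{crude}, the pairs with $i,j\ge1$ contribute at most $\frac14h^2(1+r^2)K'L'$. Substitution in~\eqref{master} proves~\eqref{mainbound}. Inequality~\eqref{original} follows from~\eqref{compare} and $1-hL/2-hrL'\le\kappa$.
\end{proof}

\begin{remark}
The leading coefficient $1/4$ comes from Lemma~\ref{cent}. For the ordinary primitive, $\int_0^h|\hat q|\,dt$ can be as large as $Ch^2/2$, which accounts for the coefficient $1/2$ in the estimate of (19g) in~\cite{source}.
\end{remark}

\subsubsection{Local error of $O(h^3)$}

The second-order term disappears when the remaining pairs are matched as well. This gives the error assertion of~\cite[Theorem~9]{source}, with an explicit constant.

\begin{theorem}\label{third}
If
\begin{itemize}
 \item the standing assumptions of Section~\ref{step} hold, and
 \item the inputs satisfy~\eqref{mom} and~\eqref{area},
\end{itemize}
then the local error is $O(h^3)$, and
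\begin{equation}\label{thirdbound}
\begin{aligned}
 \kappa\,\|x(h)-y(h)\|\le{}&\frac{h^3}{4}(1+r)K'\,(M_0+rM_1+r^2M_2)\,\varphi(\Lambda h)\\
 &+\frac{h^3}{8}(K+K')\bigl((1+r)M_1+(1+r^2)M_2\bigr).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We have $\omega(v_i,v_j)=\int_0^h\hat v_iv_j\,dt-c_ic_j/2$, and likewise for $w$. Thus~\eqref{area} says exactly that the pairs with $i,j\ge1$ are matched. In the preceding proof we may then use~\eqref{fine} for these pairs too. This replaces the first term on the right of~\eqref{mainbound} by
\[
 \frac{h^2}{4}M_2\Bigl(r^2\delta+\frac h2(1+r^2)(K+K')\Bigr).\qedhere
\]
\end{proof}

In two cases~\eqref{mom} alone suffices. They are Corollaries~1 and~2 of~\cite{source}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, if $g_1,\dots,g_m$ are constant, then
\begin{align*}
 \Bigl(1-\frac{hL}{2}\Bigr)\|x(h)-y(h)\|\le{}&
 \frac{h^3}{4}(1+r)K'\bigl(L^2+H(K+rK')\bigr)\varphi(\Lambda h)\\
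 &+\frac{h^3}{8}(1+r)K'H(K+K').
\end{align*}
\end{corollary}

\begin{proof}
Take $L'=H'=0$ in~\eqref{mainbound}.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, if $m=1$, then~\eqref{thirdbound} holds. In particular,
\begin{align*}
 \Bigl(1-\frac{hL}{2}-hrL'\Bigr)\|x(h)-y(h)\|\le{}&
 \frac{h^3}{4}(1+r)K'N_1\,\varphi(\Lambda h)\\
 &+\frac{h^3}{24}(K+K')\bigl((1+r)N_2+8(1+r^2)M_2\bigr).
\end{align*}
\end{corollary}

\begin{proof}
The pair $(1,1)$ is matched by antisymmetry, so~\eqref{area} holds. Apply Theorem~\ref{third} and~\eqref{compare}.
\end{proof}

\subsubsection{Number of parameters}\label{par}

The error bounds are now proved. Theorem~9 of~\cite{source} also asserts, by counting equations, that some $w_i$ needs at least $(m+3)/2$ parameters. Such a count requires a regularity assumption, since a space-filling curve would reduce any box of parameters to an interval. We assume locally Lipschitz dependence on the parameters, as holds for the polynomial, step and sinusoidal families of~\cite{source}. We also show that the count is attained. Call $v$ \emph{admissible} if it is measurable and $|v_i|\le V_i$ for all $i$.

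\begin{theorem}\label{count}
Let $N=m(m+3)/2$.
\begin{itemize}
 \item[(a)] There is a family of polynomial inputs with $N$ parameters, at most $\lceil(m+3)/2\rceil$ in each $w_i$, such that for every admissible $v$ some member satisfies~\eqref{mom}, \eqref{area} and $|w_i|\le rV_i$. Here $r$ depends only on $m$.
 \item[(b)] Let $a\mapsto w(a,\cdot)$ be locally Lipschitz from $A\subset\mathbb R^p$ to $L^1([0,h];\mathbb R^m)$. If for every admissible $v$ some $w(a,\cdot)$ satisfies~\eqref{mom} and~\eqref{area}, then $p\ge N$. In particular, if the parameters are divided among the $w_i$, one of them has at least $(m+3)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
By scaling, take $h=V_i=1$. Conditions~\eqref{mom} and~\eqref{area} amount to $\mu(w)=\mu(v)$, where $\mu(v)\in\mathbb R^N$ lists $\hat v_i(1)$ for $1\le i\le m$ and $\omega(v_i,v_j)$ for $0\le i<j\le m$.

(a) Let $P_k$ be the Legendre polynomials on $[0,1]$. As $\tilde P_k$ has degree exactly $k+1$, orthogonality and antisymmetry show that $\omega(P_k,P_l)\ne0$ if and only if $|k-l|=1$. For $1\le i\le m$, choose multiples $\alpha_i$ of $P_{3i}$ and $\beta_i$ of $P_{3i+1}$ with $\|\alpha_i\|_\infty=1/2$ and $\omega(\alpha_i,\beta_i)=1$. Set
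\[
 w_i=\ell_i+\alpha_i+\sum_{j\ne i}a_{ij}\beta_j,
\]
where $\ell_i$ is an affine function with two free coefficients. The first two moments of $w_i$ are those of $\ell_i$, and they determine $\ell_i$ linearly. Moreover,
\[
 \omega(w_i,w_j)=\omega(\ell_i,\ell_j)+a_{ji}-a_{ij}\qquad(1\le i<j\le m).
\]
For $i<j$, keep $a_{ij}$ as a parameter if $j-i$ is odd, keep $a_{ji}$ otherwise, and set the other coefficient to zero. This leaves $N$ parameters, of which $w_i$ has
\[
 2+\lceil(m-i)/2\rceil+\lfloor(i-1)/2\rfloor\le2+\lfloor m/2\rfloor=\lceil(m+3)/2\rceil .
\]
Solving first for the $\ell_i$ and then for the $a_{ij}$ shows that the map from parameters to $\mu(w)$ is a homeomorphism of $\mathbb R^N$. The values $\mu(v)$ of admissible inputs form a bounded set. So do the corresponding parameters, which gives $r$.

(b) For parameters near zero, the inputs constructed in (a) are themselves admissible. Hence the values $\mu(v)$ of admissible inputs contain a nonempty open subset of $\mathbb R^N$. The components of $\mu$ are bounded linear or bilinear forms on $L^1$, so $a\mapsto\mu(w(a,\cdot))$ is locally Lipschitz. If $p<N$, its image has Lebesgue measure zero and cannot contain that open set.
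\end{proof}

\section{Conclusions}\label{concl}

For input-affine systems with $C^2$ fields and bounded inputs, the two-moment and third-order error bounds of~\cite{source} follow from the trapezoidal identity~\eqref{trap} and the two estimates~\eqref{crude} and~\eqref{fine}. The order of each term is decided by whether its pair of inputs is matched. The resulting bounds~\eqref{mainbound} and~\eqref{thirdbound} use only the constants that the method already computes, so they can be inserted in it without further changes.

\end{document}
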